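# Target projection dynamics under general control costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tsakas and Voorneveld (2009) showed that best responding under a quadratic status-quo cost gives a well-behaved and innovative dynamic. We treat all smooth, strongly convex costs that are flat at the status quo. Each gives a well-behaved dynamic under which every evolutionarily stable strategy of a symmetric two-player game is exponentially stable, and we characterize the costs that give innovation. For one cost, defined on cumulative probabilities, play approaches the set of Nash equilibria from every initial state in potential games, stable games, and finite supermodular games with a unique equilibrium, and from almost every initial state in finite strictly supermodular games. This dynamic is innovative except when best responses are tied. The exception is unavoidable: any locally Lipschitz dynamic based on own strategy and current payoffs that satisfies Nash stationarity, positive correlation and innovation fails to converge in some dominance solvable supermodular game with sufficiently many players.

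## 1. Introduction

A model of learning supports Nash equilibrium as a prediction if its rest points are the equilibria and if it reaches them in the games that arise in applications. Sandholm (2005) calls a dynamic *well-behaved* if it meets three requirements (Section 2.1 has the formal versions):

> BASIC SOLVABILITY: each initial state determines one solution, which depends continuously on it.
>
> NASH STATIONARITY: motion stops exactly at the Nash equilibria.
>
> POSITIVE CORRELATION: a player who moves does so toward higher current payoffs.

Tsakas and Voorneveld (2009, Theorems 3.1 and 3.2) identified the target projection dynamic (TPD) of Friesz et al. (1994) as the best-response dynamic of players who pay a quadratic cost for leaving their current strategy. They proved that it is well-behaved and has a fourth property:

> INNOVATION: a player who moves starts using every unused best response.

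The three classical settings for global convergence are potential, stable, and supermodular games (Sandholm, 2010a). The Brown-von Neumann-Nash (BNN) and Smith dynamics are well-behaved and converge in the first two (Sandholm, 2001; Hofbauer and Sandholm, 2009). Perturbed best-response dynamics also converge from almost every state in strictly supermodular games (Hofbauer and Sandholm, 2002, 2007; see also Benaïm and Faure, 2012), but their rest points are only approximate equilibria. The exact best-response dynamic can have several solutions from one state in finite games; Ghosh (2026) treats it under strategic complements when actions are scalar and best responses are Lipschitz. To our knowledge, no well-behaved dynamic has been shown to converge in all three classes.

This paper obtains such a dynamic by generalizing the theorem of Tsakas and Voorneveld. There are three main results.

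- Every smooth, strongly convex cost that is flat at the status quo gives a well-behaved dynamic, under which every evolutionarily stable strategy (ESS) of a symmetric two-player game is exponentially stable. Innovation is equivalent to an explicit inequality between marginal costs (Theorem 3.1). For the TPD, Tsakas and Voorneveld proved stability of interior ESS, strict equilibria, and ESS of $2\times2$ games.
- A cubic correction to the TPD cost keeps all four properties and adds convergence in every stable game, including zero-sum games in which the TPD cycles. Applying the same cost to cumulative probabilities also gives convergence in finite supermodular games: from every state if the equilibrium is unique, and from almost every state if supermodularity is strict. Innovation can then fail, but only when best responses are tied (Theorem 3.2).
- This loss cannot be avoided. Any locally Lipschitz rule with Nash stationarity, positive correlation and innovation lets a strictly dominated action survive in some dominance solvable supermodular game with many players (Theorem 3.3). This covers the TPD, BNN and Smith dynamics.

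Convergence here means convergence to the set of equilibria.

Several ingredients come from earlier work. State-dependent costs of motion underlie the Riemannian dynamics of Mertikopoulos and Sandholm (2018). Our argument for potential games is standard. The one for stable games uses a regularized gap function (Fukushima, 1992) in the manner of Hofbauer and Sandholm (2009) and Zusai (2020). Cumulative coordinates were used for perturbed best responses by Hofbauer and Sandholm (2002). Our almost-everywhere result adapts the methods of Hirsch (1985) and Smith (1995) to a flow that need not be smooth or strongly monotone. For ESS, the closest results are those of Sandholm (2010b) on regular ESS under other dynamics, and those on projected dynamics with strictly copositive matrices surveyed by Passacantando (2005). Finally, Theorem 3.3 borrows the "feeble twin" of Hofbauer and Sandholm (2011). They attach it to a game that already cycles, whereas here the twin itself causes the cycle.

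Section 2 fixes notation. Section 3 defines the dynamics and presents the three theorems. Section 4 proves the statements on special classes of games. The Appendix proves a lemma needed for Theorem 3.3.

## 2. Notation and preliminaries

### 2.1. Learning in games

Each player $i$ in a finite set $N$ has $J_i\ge2$ actions and a simplex $\Delta_i$ of mixed strategies. Let $\Delta=\times_i\Delta_i$. A *game* is a continuously differentiable map $U=(U_i)_{i\in N}$ on $\Delta$, where $U_i(\alpha)\in\mathbb R^{J_i}$ lists the payoffs to $i$'s actions. This includes normal form games. It also includes symmetric two-player games played in one population, where $|N|=1$ and $U(\alpha)=A\alpha$.

When discussing one player, we drop the index $i$ and use subscripts for actions. A strategy is a best response to $\pi\in\mathbb R^J$ if it maximizes $\langle\cdot,\pi\rangle$ on the simplex. A profile is a Nash equilibrium if each $\alpha_i$ is a best response to $U_i(\alpha)$. Let $Z=\{z\in\mathbb R^J:\sum_jz_j=0\}$.

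A *rule* for $J$ actions is a locally Lipschitz map $(\alpha,\pi)\mapsto V(\alpha,\pi)\in Z$ such that $V_j(\alpha,\pi)\ge0$ whenever $\alpha_j=0$. If player $i$ uses rule $V^i$, play follows

$$\dot\alpha_i=V^i(\alpha_i,U_i(\alpha)).$$

This vector field is Lipschitz and points into $\Delta$. Hence solutions exist, are unique, stay in $\Delta$, and are Lipschitz in the initial state on bounded time intervals. This is BASIC SOLVABILITY. The other properties are required at every $(\alpha,\pi)$:

> NASH STATIONARITY: $V=0$ if and only if $\alpha$ is a best response to $\pi$.
>
> POSITIVE CORRELATION: if $V\ne0$, then $\langle V,\pi\rangle>0$.
>
> INNOVATION: if $V\neq0$, then $V_j>0$ for every best response $j$ with $\alpha_j=0$.
>
> INNOVATION UP TO TIES: if $V\ne0$, then $V_j\ge0$ for every best response $j$, with strict inequality for at least one.

The last property gives the conclusion of innovation whenever the best response is unique.

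### 2.2. Classes of games

A *potential game* has a $C^1$ function $\Phi$ whose derivative in each direction $z$ tangent to $\Delta$ is $\sum_i\langle z_i,U_i\rangle$. A game is *stable* if $\sum_i\langle\alpha_i-\beta_i,U_i(\alpha)-U_i(\beta)\rangle\le0$ for all $\alpha,\beta\in\Delta$. Two-player zero-sum games are stable.

In a one-population game $U(\alpha)=A\alpha$, an *ESS* is a Nash equilibrium $\alpha^*$ such that $\langle\beta-\alpha^*,A\beta\rangle<0$ for every best response $\beta\ne\alpha^*$ to $A\alpha^*$.

A normal form game with at least two players is *supermodular* if each player's gain from replacing action $k$ by $k+1$ is nondecreasing in every opponent's action. It is *strictly supermodular* if these gains are strictly increasing. Write

$$S_k(z)=\sum_{j>k}z_j .$$

Mixed strategies are ordered by first-order stochastic dominance, that is, by comparing all the tail sums $S_k$.

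### 2.3. Projections

Let $K$ be a closed convex cone in a finite-dimensional space with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$, and let $P$ be the projection onto $K$. We use the following facts (Moreau, 1965). The point $Pw$ is the unique $y\in K$ with $(w-y,y'-y)\le0$ for all $y'\in K$. The map $P$ is nonexpansive, and

$$(Pw,w)=\|Pw\|^2,\qquad \nabla\tfrac12\|Pw\|^2=Pw. \tag{1}$$

The standard Euclidean norm is written $|\cdot|$ and the $\ell^1$ norm $|\cdot|_1$.

## 3. Control cost dynamics

Let $C(\alpha,v)$ be a player's cost of moving from the mixed strategy $\alpha$ to the mixed strategy $\alpha+v$.

**Definition 3.1.** The cost $C$ is *admissible* if

- it is $C^2$ on a neighborhood of the feasible pairs $(\alpha,v)$;
- $C(\alpha,0)=0$ and $\nabla_vC(\alpha,0)=0$;
- for some $m>0$, $\langle\nabla_v^2C(\alpha,v)z,z\rangle\ge m|z|^2$ for all feasible $(\alpha,v)$ and all $z\in Z$.

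The *target* $B(\alpha,\pi)$ is the unique mixed strategy $\beta$ that maximizes $\langle\beta,\pi\rangle-C(\alpha,\beta-\alpha)$. The ***control cost dynamic*** is given by $V(\alpha,\pi)=B(\alpha,\pi)-\alpha$.

Write $\psi(\alpha,\beta)=\nabla_vC(\alpha,\beta-\alpha)$ for the vector of marginal costs. By concavity of the objective,

$$\beta=B(\alpha,\pi)\iff\beta\text{ is a best response to }\pi-\psi(\alpha,\beta). \tag{2}$$

Two families will be important. For $\theta\in[0,1/10]$ let $\phi(a,f)=\frac12f^2+\theta af^3$, and define the *Euclidean cost* and the *ordered cost* by

$$C^E_\theta(\alpha,v)=\sum_{j=1}^J\phi(\alpha_j,v_j),\qquad C^O_\theta(\alpha,v)=\sum_{k=1}^{J-1}\phi\big(S_k(\alpha),S_k(v)\big).$$

Both are admissible, because $\partial_f^2\phi\ge2/5$ for $a\in[0,1]$, $|f|\le1$, and the tail sums determine $v\in Z$.

The cost $C^E_0$ gives the TPD. Under the ordered cost, a player pays for the probability she carries past each point of her action scale, so distant changes are more expensive than nearby ones. For $\theta=0$ this is again a target projection dynamic, with the projection taken in cumulative coordinates. The cubic term makes a given adjustment more expensive the further the player has already moved in that direction.

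### 3.1. General properties

**Theorem 3.1.** *Suppose every player has an admissible cost.*

*(i) The control cost dynamic satisfies basic solvability, Nash stationarity, and positive correlation. In fact $\langle V,\pi\rangle\ge m|V|^2$.*

*(ii) A player's rule satisfies innovation if and only if*

$$\psi_j(\alpha,\beta)<\max_{k:\beta_k>0}\psi_k(\alpha,\beta)\quad\text{whenever }\alpha\ne\beta\text{ and }\alpha_j=\beta_j=0. \tag{3}$$

*(iii) In a potential game, every solution approaches the set of Nash equilibria.*

*(iv) Every ESS of a symmetric two-player game played in one population is locally exponentially stable.*

**Proof.** *(i)* The map $\psi$ is Lipschitz, say with constant $L_\psi$, and

$$\langle\psi(\alpha,\beta)-\psi(\alpha,\beta'),\beta-\beta'\rangle\ge m|\beta-\beta'|^2 .$$

Let $\beta=B(\alpha,\pi)$ and $\beta'=B(\alpha',\pi')$. Adding the two inequalities supplied by (2) gives

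$$\langle\psi(\alpha,\beta)-\psi(\alpha',\beta'),\beta-\beta'\rangle\le\langle\pi-\pi',\beta-\beta'\rangle .$$

Hence $m|\beta-\beta'|\le|\pi-\pi'|+L_\psi|\alpha-\alpha'|$. Since targets lie in the simplex, $V$ is a rule, and basic solvability follows. As $\psi(\alpha,\alpha)=0$, (2) gives Nash stationarity. It also gives $\langle V,\pi\rangle\ge\langle V,\psi(\alpha,\beta)\rangle\ge m|V|^2$.

*(ii)* Suppose innovation fails at $(\alpha,\pi)$ for action $j$. The target $\beta$ then differs from $\alpha$, and $\alpha_j=\beta_j=0$. If $\beta_k>0$, (2) gives $\psi_j-\psi_k\ge\pi_j-\pi_k\ge0$. So (3) fails.

Conversely, suppose (3) fails at $\alpha,\beta,j$. Put $\pi_k=\psi_k$ if $\beta_k>0$ or $k=j$, and $\pi_k=\min_l\psi_l$ otherwise. By (2), $\beta$ is the target. Action $j$ is an unused best response, $V\ne0$, and $V_j=0$.

Parts (iii) and (iv) are Propositions 4.1 and 4.5. □

**Theorem 3.2.** *Let $0<\theta\le1/10$, and let all players use $C^E_\theta$ or all use $C^O_\theta$. In addition to the conclusions of Theorem 3.1, the following hold.*

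*(i) Under either cost, the set of Nash equilibria of every stable game is globally asymptotically stable.*

*(ii) The Euclidean cost gives innovation. The ordered cost gives innovation up to ties.*

*(iii) Under the ordered cost, all limit points in a supermodular normal form game lie between its smallest and largest Nash equilibria, and a unique equilibrium is globally asymptotically stable. If the game is strictly supermodular, the solution from Lebesgue almost every initial state approaches the set of Nash equilibria.*

*Parts (ii) and (iii) also hold for $\theta=0$.*

**Proof.** Part (i) is proved in Section 4.2 and part (iii) in Section 4.3. For (ii), let $v=V(\alpha,\pi)\neq0$ and $\beta=\alpha+v$. Note that $\partial_f\phi(a,f)=f(1+3\theta af)$ has the sign of $f$.

Under the Euclidean cost, $\psi_j=0$ if $\alpha_j=\beta_j=0$, while any $k$ with $\beta_k>\alpha_k$ has $\psi_k>0$. This holds for all $\alpha\neq\beta$, so (3) is satisfied.

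Under the ordered cost, $\psi_{k+1}-\psi_k$ has the sign of $S_k(v)$. Also $v_j=S_{j-1}(v)-S_j(v)$, where $S_0(v)=S_J(v)=0$. Thus every maximizer $j$ of $\psi$ has $v_j\ge0$, strictly so if an adjacent action is not a maximizer. Since $v\ne0$, the vector $\psi$ is not constant. So some maximizer $j$ has $v_j>0$, and hence $\beta_j>0$. By (2),

$$\pi_k-\pi_j\le\psi_k-\psi_j\le0\quad\text{for all }k.$$

Therefore $j$ is a best response, and every best response maximizes $\psi$. □

### 3.2. Strict domination: the price of innovation

One might hope to combine full innovation with Theorem 3.2(iii). This is impossible for any rule, whether or not it comes from a control cost.

**Theorem 3.3.** *Fix a rule for players with two actions and a rule for players with three actions. Suppose both satisfy Nash stationarity and positive correlation, and the second satisfies innovation. Then there is a supermodular normal form game, with two or three actions per player, such that*

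*(i) iterated elimination of strictly dominated actions leaves a single profile;*

*(ii) for some $\varepsilon>0$ and all initial states in a nonempty open set, the probability of a strictly dominated action has limit superior at least $\varepsilon$.*

The number of players depends on the rules, and the game is not strictly supermodular.

The game is a ring of *modules*. A module has six players and receives an input $u\in[0,1]$. Its first player has three actions, mixed strategy $z=(z_1,z_2,z_3)$, and payoff vector

$$\pi=(0,\;h,\;h-\varepsilon),\qquad h=u-h_0 .$$

The other five have a low action, which pays zero, and a high action. They play high with probabilities $r,s,a,b,w$, and their high actions pay

$$d_r=z_3-\delta,\quad d_s=r-\eta,\quad d_a=2s+b-\tfrac32,\quad d_b=a-\tfrac12,\quad d_w=b-\tfrac12. \tag{4}$$

The output $w$ is the input of the next module.

When the input rises quickly, innovation and continuity force the first player to try her dominated third action. Players $r$ and $s$ amplify and prolong this signal. Players $a$ and $b$ turn it into a quick rise of the output. The dominated action then fades and the module resets, while the disturbance moves on.

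To make this precise, let $\Lambda=hz_1+\varepsilon z_3$. A module is *at rest* if

$$\Lambda\le-h_0/2,\qquad r\le\eta,\qquad s,a,b\le1/8,\qquad w\le h_0/8 .$$

It is *primed* if the same conditions hold with $r\ge\rho$ in place of $r\le\eta$. A *pulse starting at $t_0$* is a Lipschitz function $u:[t_0,\infty)\to[0,1]$ such that

- $u$ is nondecreasing up to some time $\hat t\ge t_0+T$ and nonincreasing afterward;
- $u(t_0+\tau)\ge1/2$;
- $u\le h_0/8$ from time $t_0+\Theta_1$ on.

**Lemma 3.1.** *There are constants $\varepsilon,\delta,\eta,h_0,\rho\in(0,1/2)$, $c,\tau>0$, and $\tau+1\le T<\Theta_1<\Theta$ with the following properties.*

*(a) A module at rest stays at rest while its input is nonincreasing.*

*(b) Let a module be at rest or primed at $t_0$, and let $t'\le\infty$ be the first later time at which $b=1/2$. For any input, $t'\ge t_0+c$ and $w$ is nonincreasing on $[t_0,t')$.*

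*(c) Suppose that at $t_0$ the module is at rest and receives a pulse starting at $t_0$, or is primed and receives a nonincreasing input bounded by $h_0/8$. Then $t'<\infty$, the output on $[t',\infty)$ is a pulse starting at $t'$, and the module is at rest from $t_0+\Theta$ on. In the first case, $z_3(t_0+\tau+1)\ge\varepsilon$.*

The proof is in the Appendix.

**Proof of Theorem 3.3.** Take $M$ modules, where $(M-1)c\ge\Theta$. Index them modulo $M$ and give module $n$ the input $w_{n-1}$. Payoffs are affine in the opponents' mixed strategies, so this is a normal form game. Each gain from a higher action is nondecreasing in the opponents' actions, so it is supermodular.

The third action of each first player is strictly dominated. Once these actions are deleted, the high actions of $r,s,a,b,w$ become strictly dominated in that order. Then so does the second action of each first player. This proves (i).

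Consider initial states in which module $0$ is primed and all others are at rest. These include a neighborhood of the pure profile in which only player $r$ of module $0$ is above her lowest action. Put $t_0=0$. Let $t_{n+1}$ be the first time after $t_n$ at which $b_n=1/2$, with $t_{n+1}=\infty$ if there is no such time. Consider two statements:

- $(R_n)$: if $t_n<\infty$, module $n$ is at rest at $t_n$ (for $n=0$, primed).
- $(I_n)$: $t_n<\infty$, and on $[t_n,t_{n+M})$ the input of module $n$ coincides with a pulse starting at $t_n$ (for $n=0$, it is nonincreasing and at most $h_0/8$).

By (b), $w_0$ is nonincreasing on $[0,t_1)$. Suppose $1\le n<M$ and $w_{n-1}$ is nonincreasing on $[0,t_n)$. By (a), module $n$ is at rest up to $t_n$, and by (b), $w_n$ is nonincreasing on $[0,t_{n+1})$. This proves $(R_0),\dots,(R_{M-1})$ and $(I_0)$.

Now assume $(I_n)$ and $(R_k)$ for all $k<n+M$. By (b), $t_{n+M}\ge t_{n+1}+\Theta$. A module's trajectory up to a given time depends only on its input up to that time, so (c) applies on $[t_n,t_{n+M})$. In particular $t_{n+1}<\infty$, since otherwise this interval would be unbounded and (c) would be contradicted. Moreover $(R_{n+M})$ holds, and $w_n$ coincides with a pulse on $[t_{n+1},t_{n+M})$.

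If $t_{n+M}<\infty$, this pulse is past its peak and at most $h_0/8$ by that time. By (b), $w_n$ is nonincreasing on $[t_{n+M},t_{n+M+1})$. So $w_n$ coincides with a pulse on all of $[t_{n+1},t_{n+M+1})$, which is $(I_{n+1})$. If $t_{n+M}=\infty$, then $(I_{n+1})$ is immediate.

Thus all $t_n$ are finite, and $t_n\ge nc$. For each $n\ge1$, the dominated action of module $n$ has probability at least $\varepsilon$ at time $t_n+\tau+1$. Every module recurs infinitely often, which proves (ii). □

## 4. Special classes of games

### 4.1. Potential games

**Proposition 4.1.** *In a potential game with admissible costs, every limit point of every solution is a Nash equilibrium.*

**Proof.** By Theorem 3.1(i), $\dot\Phi=\sum_i\langle\dot\alpha_i,U_i(\alpha)\rangle\ge0$, with equality only at Nash equilibria. Hence $\Phi$ is constant on each limit set. Limit sets are invariant, so they consist of equilibria. □

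### 4.2. Stable games

**Proposition 4.2.** *Suppose each player's cost is admissible and satisfies*

$$\langle\nabla_\alpha C(\alpha,v),v\rangle>0\quad\text{for all feasible }(\alpha,v)\text{ with }v\ne0. \tag{5}$$

*Then the set of Nash equilibria of every stable game is globally asymptotically stable.*

**Proof.** For one player, let

$$G(\alpha,\pi)=\max_\beta\big[\langle\beta-\alpha,\pi\rangle-C(\alpha,\beta-\alpha)\big].$$

This is nonnegative and vanishes exactly when $V(\alpha,\pi)=0$. The maximizer is unique and continuous, so the envelope theorem applies. Along a solution, with $v=\dot\alpha$,

$$\dot G=\langle v,\dot\pi\rangle-\langle\pi-\psi,v\rangle-\langle\nabla_\alpha C(\alpha,v),v\rangle .$$

By (2), $\langle\pi-\psi,v\rangle\ge0$. Summed over players, the first terms give $\langle\dot\alpha,DU(\alpha)\dot\alpha\rangle$, which is nonpositive in a stable game. By (5), $\sum_iG_i$ therefore has a negative derivative away from equilibrium. It is a strict Lyapunov function on the compact set $\Delta$, and its zeros are the Nash equilibria. □

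The left side of (5) equals $\theta\sum_jv_j^4$ for $C^E_\theta$ and $\theta\sum_kS_k(v)^4$ for $C^O_\theta$. This proves Theorem 3.2(i).

### 4.3. Supermodular games

Let all players use $C^O_\theta$, with $0\le\theta\le1/10$, in a supermodular normal form game. We work in the coordinates $x_{ik}=S_k(\alpha_i)$. The state space becomes

$$X=\{x:\ 1\ge x_{i1}\ge\dots\ge x_{i,J_i-1}\ge0\text{ for all }i\},$$

a compact convex lattice under the coordinatewise order. If $y(x)$ denotes the profile of targets, then $\dot x=y(x)-x$, or equivalently

$$x(t)=e^{-t}x(0)+\int_0^te^{s-t}y(x(s))\,ds. \tag{6}$$

Let $d_{ik}(x)$ be $i$'s expected gain from playing $k+1$ instead of $k$. It does not depend on $x_i$. Raising $x_{jl}$ moves probability from $j$'s action $l$ to $l+1$. So for $j\ne i$ we have $\partial d_{ik}/\partial x_{jl}\ge0$, with a positive lower bound if the game is strictly supermodular.

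Player $i$'s objective $\Psi_i(x,y_i)$ is additively separable in the coordinates of $y_i$. Its derivative in the $k$th coordinate, at the value $\xi\in[0,1]$, is

$$g_{ik}(x,\xi)=d_{ik}(x)-(\xi-x_{ik})-3\theta x_{ik}(\xi-x_{ik})^2 .$$

Since $\partial g_{ik}/\partial x_{ik}\ge1-9\theta>0$, each $g_{ik}$ is nondecreasing in $x$. We also have

$$g_{ik}(x,\cdot)\le g_{ik}(x',\cdot)\text{ for all }i,k\quad\Longrightarrow\quad y(x)\le y(x'). \tag{7}$$

This is the argument of Topkis (1998). With $y=y_i(x)$ and $y'=y_i(x')$, integrating coordinate by coordinate gives

$$\Psi_i(x',y\vee y')-\Psi_i(x',y')\ge\Psi_i(x,y)-\Psi_i(x,y\wedge y')\ge0 .$$

Uniqueness of the maximizer forces $y\vee y'=y'$.

**Proposition 4.3.** *If $x(0)\le x'(0)$, then*

$$x'(t)-x(t)\ge e^{-t}\big(x'(0)-x(0)\big)\quad\text{for all }t\ge0. \tag{8}$$

*All limit points lie between the smallest and largest Nash equilibria. A unique equilibrium is globally asymptotically stable.*

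**Proof.** The map $y$ is Lipschitz and, by (7), nondecreasing. The Picard iterates of (6), started from the constant function $x(0)$, stay in $X$ and are nondecreasing in $x(0)$. So the flow preserves order, and (8) follows from (6).

The solution from the top element of $X$ is therefore nonincreasing in time, and the one from the bottom element is nondecreasing. Both converge to stationary points, which are Nash equilibria. These two solutions enclose every other solution, including the constant ones. This gives the second claim. If the equilibrium is unique, convergence is uniform in the initial state. Together with continuous dependence on bounded time intervals, this gives Lyapunov stability. □

For the rest of this subsection, let the game be strictly supermodular. There are constants $0<\gamma\le\Gamma$ such that all partial derivatives of $g_{ik}$ in $x$ lie in $[0,\Gamma]$, and those in opponents' coordinates are at least $\gamma$. Write $x\prec x'$ if

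$$\gamma\sum_{j\ne i}\big|(x'_j-x_j)^+\big|_1>\Gamma\,\big|(x'-x)^-\big|_1\quad\text{for every }i,$$

where the superscripts denote positive and negative parts. This relation is open and irreflexive. It is preserved when $x'-x$ is multiplied by a positive number or increased coordinatewise. By (7), it implies $y(x)\le y(x')$. If $x\le x'$, it holds exactly when the two profiles differ for at least two players.

A *full solution* is a solution in $X$ defined for all real times.

**Lemma 4.1.** *(a) Inequality (8) also holds if $x(0)\prec x'(0)$.*

*(b) No two points in the limit set of one solution are related by $\prec$.*

*(c) If $p\le q$ are distinct full solutions and $p$ is not constant, then $p(t)\prec q(t)$ for some $t$.*

**Proof.** *(a)* As long as $x(t)\prec x'(t)$, the targets are ordered, so (6) gives (8). But (8) implies $x(t)\prec x'(t)$. Hence there is no first time at which the relation fails.

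*(b)* Otherwise, for some $t_0$, we have $x(t_0)\prec x(t_0+\sigma)$ for all $\sigma$ in an open interval of positive numbers. Fix such a $\sigma$. By (a), every coordinate of $x(t+\sigma)-x(t)$ is at least $-e^{t_0-t}$ for $t\ge t_0$. The bounded sequence $x(t_0+n\sigma)$ is thus nondecreasing up to summable errors, so it converges. Its limit is $\sigma$-periodic, and the orbit of that limit is the whole limit set. Since this holds for an interval of periods, the limit set is a single stationary point. This contradicts irreflexivity.

*(c)* By (8) and uniqueness of solutions, the set of players for whom $p(t)$ and $q(t)$ differ is nonempty and nondecreasing in $t$. If the claim fails, this set is one fixed singleton $\{i\}$ at all times.

Let $j\ne i$. Then $p_j\equiv q_j$, so player $j$ has the same target and the same marginal costs along both solutions. Her payoff difference between any higher and lower action is strictly larger at $q(t)$ than at $p(t)$. By (2), her target cannot use two actions. It is therefore pure, and constant by continuity. The only bounded full solution of $\dot p_j=y_j-p_j$ with constant $y_j$ is constant.

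So along $p$, player $i$ faces a constant payoff vector. By Theorem 3.1(i), her expected payoff is nondecreasing and $|\dot\alpha_i|^2$ is integrable over $\mathbb R$. Along some sequence of times tending to $-\infty$, her strategy therefore converges to a stationary point, which is a best response. Her payoff is then maximal at all times, so $p$ is constant, a contradiction. □

**Proposition 4.4.** *In a strictly supermodular normal form game, the solution from almost every initial state approaches the set of Nash equilibria.*

**Proof.** Call an initial state *bad* if its limit set contains a nonequilibrium point. The bad states form a Borel set. By Fubini's theorem, it suffices to show that each line parallel to $(1,\dots,1)$ contains only countably many. On the part of such a line inside $X$, the function

$$\ell(x(0))=\limsup_{t\to\infty}|x(t)|_1$$

is nondecreasing. We show that it jumps to the right of each bad state other than the upper endpoint.

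Let $x(0)$ be bad, with limit set $\omega$. Choose $t_n\to\infty$ such that $x(t_n+\cdot)$ converges locally uniformly to a nonconstant full solution $p$. Let $x'(0)$ be any higher state on the line. Along a subsequence, $x'(t_n+\cdot)$ converges to a full solution $q$.

*Step 1: $p(\sigma)\le q(0)$ for all real $\sigma$.* Let $I$ be the set of $\sigma$ such that, coordinatewise,

$$\limsup_{t\to\infty}\big(x(t+\sigma)-x'(t)\big)\le0 .$$

It is closed, since $x(\cdot)$ is Lipschitz. It contains a neighborhood of zero, since $x(\sigma)\le x'(0)$ and $x(0)\le x'(\sigma)$ for small $\sigma\ge0$.

Let $\sigma\in I$, so that $p(\sigma+\cdot)\le q$. Suppose these two solutions are equal. Then $p(\sigma'+\cdot)\le p(\sigma+\cdot)$ for all $\sigma'$ near zero. Both sides lie in $\omega$, so Lemma 4.1(b) and (c) force equality for all such $\sigma'$. This makes $p$ constant, a contradiction.

Lemma 4.1(c) now gives $p(\sigma+t)\prec q(t)$ for some $t$. By openness, $x(t_n+t+\sigma')\prec x'(t_n+t)$ for some large $n$ and all $\sigma'$ near $\sigma$. By Lemma 4.1(a), these $\sigma'$ belong to $I$. So $I$ is also open, and $I=\mathbb R$.

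*Step 2: the jump.* Let $\bar p(\cdot)$ be the solution starting at $\sup_\sigma p(\sigma)\in X$. Order preservation gives $\bar p(t)\ge p(\sigma+t)$ for all $\sigma$, and hence $\bar p(t)\ge\bar p(0)$ for all $t\ge 0$. So $\bar p$ increases to an equilibrium $x^*$, which does not depend on $x'$. By Step 1, $\bar p(t)\le q(t)$ for $t\ge0$. Since $q$ lies in the limit set of $x'$,

$$\ell(x'(0))\ge|x^*|_1 .$$

On the other hand, Lemma 4.1(c) applied to $p\le x^*$ gives $p(t)\prec x^*$ for some $t$. By Lemma 4.1(b), $x^*\notin\omega$. By openness, $x(t')\prec x^*$ for some $t'$, so Lemma 4.1(a) shows that every point of $\omega$ is at most $x^*$. As $\omega$ is compact, $\ell(x(0))<|x^*|_1$.

A monotone function has only countably many jumps, which completes the proof. □

### 4.4. Games with evolutionarily stable strategies

**Proposition 4.5.** *Let $U(\alpha)=A\alpha$ be a one-population game. Under any admissible cost, every ESS $\alpha^*$ is locally exponentially stable.*

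**Proof.** Let $H=\nabla_v^2C(\alpha^*,0)$, and give $Z$ the inner product $(z,z')=\langle Hz,z'\rangle$. Define the linear map $Q:Z\to Z$ by

$$(Qz,z')=(z,z')+\langle Az,z'\rangle\quad\text{for all }z'\in Z.$$

Let $K$ be the cone of $y\in Z$ such that $y_j\ge0$ whenever $\alpha^*_j=0$, and $y_j=0$ whenever $j$ is not a best response to $A\alpha^*$. Let $P$ be the projection onto $K$.

On $K$ we have $\langle y,A\alpha^*\rangle=0$. For nonzero $y\in K$ and small $s>0$, the strategy $\alpha^*+sy$ is an alternative best response, so the ESS condition gives $\langle y,Ay\rangle<0$. By compactness there is $\nu>0$ with

$$\langle y,Ay\rangle\le-\nu\|y\|^2\quad\text{for all }y\in K. \tag{9}$$

For $\alpha$ near $\alpha^*$, put $z=\alpha-\alpha^*$, $\beta=B(\alpha,A\alpha)$, and $y=\beta-\alpha^*$. By Theorem 3.1(i), $y=O(\|z\|)$, and so $\psi(\alpha,\beta)=H(y-z)+o(\|z\|)$. For small $z$, (2) shows that $\beta$ uses only best responses to $A\alpha^*$. Hence $y\in K$.

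Also $\beta_j>0$ whenever $\alpha^*_j>0$, so for every $y'\in K$ the direction $y'-y$ is feasible at $\beta$. By (2),

$$\langle Az-\psi(\alpha,\beta),y'-y\rangle\le0\quad\text{for all }y'\in K.$$

This says that $y=P(Qz+o(\|z\|))$. Writing $y_0=P(Qz)$, we obtain $\dot z=y_0-z+o(\|z\|)$.

Now let

$$W(z)=\tfrac12\|P(Qz)\|^2+\nu\|z\|^2 .$$

By (1), $(y_0,Qz)=\|y_0\|^2$, whereas $(y_0,Qy_0)=\|y_0\|^2+\langle y_0,Ay_0\rangle$. Using (1) and (9),

$$\begin{aligned}\dot W&=\langle y_0,Ay_0\rangle+2\nu(z,y_0-z)+o(\|z\|^2)\\&\le-\nu\|y_0-z\|^2-\nu\|z\|^2+o(\|z\|^2).\end{aligned}$$

Since $W$ lies between two positive multiples of $\|z\|^2$, it decays exponentially near $\alpha^*$. □

## Appendix

**Proof of Lemma 3.1.** Let $V$ be the three-action rule. Under the two-action rule, let $f(y,d)$ be the velocity of the probability $y$ of the high action when payoffs are $(0,d)$. By Nash stationarity and positive correlation, $f$ is zero when the player is best responding and has the sign of $d$ otherwise. Local Lipschitz continuity and the boundary conditions give $L>0$ such that, for payoffs in $[-2,2]$,

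$$|f(y,d)|\le L|d|,\qquad f(y,d)\ge-Ly,\qquad V_1(z,\pi)\ge-Lz_1. \tag{10}$$

By compactness, for each $\kappa\in(0,1)$ there is a time $D(\kappa)$ with the following property. If $d\ge\kappa$ throughout an interval of length at least $D(\kappa)$, then $y\ge1-\kappa$ at its end. If $d\le-\kappa$ throughout, then $y\le\kappa$ at its end.

For the first player, $\langle V,\pi\rangle=-hV_1-\varepsilon V_3$. So at almost all times

$$\dot\Lambda=\dot u\,z_1-\langle V,\pi\rangle,\qquad\text{and always}\qquad\Lambda\ge-h_0z_1+\varepsilon z_3. \tag{11}$$

*Choice of constants.* We choose them in the following order.

1. Put $\tau=3D(1/8)$ and $\xi=\frac12e^{-L(\tau+1)}$.
2. Innovation gives $V_3(z,(0,h,h))>0$ when $z_1\ge\xi$, $z_3=0$ and $h\in[1/4,1]$. By compactness and continuity there is $\varepsilon\in(0,1/4)$ with
$$V_3(z,(0,h,h-\varepsilon))\ge2\varepsilon\quad\text{if }z_1\ge\xi,\ z_3\le\varepsilon,\ h\in[1/4,1]. \tag{12}$$
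3. Choose $\rho\in(0,1/2)$ such that $L\rho(\tau+1)\le1/8$, and $f(y,d)\ge2\rho$ for $y\le1/2$, $d\in[\varepsilon/2,1]$.
4. Choose $\delta\in(0,\varepsilon/2]$ with $L\delta D(\rho/4)\le\rho/2$, and put $h_0=\varepsilon\delta/4$. By (11),
$$\Lambda\le h_0\quad\Longrightarrow\quad z_3\le\delta/2. \tag{13}$$
5. On the compact set of $(z,h)$ with $h\in[1/4,1]$ and $\Lambda/h\ge h_0$, the strategy $z$ is not the unique best response, action 2. So $\langle V,\pi\rangle\ge\mu$ there, for some $\mu>0$. Put $T=\tau+1+2/\mu$.
6. Put $T'=D(\rho/4)+\tau+T$ and $\eta=\frac\rho4e^{-LT'}$.
7. Put $\kappa_0=\min\{\delta/2,\eta/2,h_0/8\}$, $\Theta_1=T+5D(\kappa_0)$, and $c=3/(4L)$.

The constant $\Theta$ is fixed in Step 6.

*(a)* By (11), $\Lambda$ is nonincreasing, so (13) gives $d_r<0$. It follows from (4), one player after another, that $r,s,a,b,w$ are nonincreasing.

*(b)* The probability $b$ must rise by at least $3/8$, at speed at most $L/2$. Until it reaches $1/2$, we have $d_w<0$.

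*(c)* We treat the first case; the primed case is covered at the end.

*Step 1: the dominated action appears.* Rest and (11) give $z_1(t_0)\ge1/2$. By (10), $z_1\ge\xi$ until $t_0+\tau+1$. On $[t_0+\tau,\hat t\,]$ we have $h\in[1/4,1]$. So (12) gives $z_3\ge\varepsilon$ on $[t_0+\tau+\frac12,t_0+\tau+1]$. On that interval $d_r\ge\varepsilon/2$. By the choice of $\rho$, the probability $r$ first reaches $\rho$ at a time $t_*\le t_0+\tau+1$.

Until $t_*$ we have $|d_s|\le\rho$, so $s\le1/8+L\rho(\tau+1)\le1/4$. Hence $d_a\le0$, and $a,b\le1/8$ on $[t_0,t_*]$.

*Step 2: it fades.* On $[t_0+\tau,\hat t\,]$, the function $h$ is nondecreasing and lies in $[1/4,1]$. Thus $\Lambda/h=z_1+\varepsilon z_3/h$ is at most $2$ and has derivative at most $-\langle V,\pi\rangle$. By the choice of $T$, we get $\Lambda\le h_0$ on $[t_0+T,\hat t\,]$. After $\hat t$, $\Lambda$ is nonincreasing by (11). Therefore

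$$d_r\le-\delta/2\quad\text{for all }t\ge t_0+T. \tag{14}$$

Successive intervals of length $D(\kappa_0)$ now bring $r,s,a,b,w$, in that order, permanently to at most $\kappa_0$. From $t_0+\Theta_1$ on, these five probabilities satisfy the rest conditions.

*Step 3: $s$ has a single peak.* By (10), $r\ge\rho e^{-L(t-t_*)}>\eta$ on $[t_*,t_*+T']$. After that, $r$ is nonincreasing by (14), and it eventually falls below $\eta$. So there is $\bar t\ge t_*+T'$ such that $s$ is nondecreasing on $[t_*,\bar t\,]$ and nonincreasing afterward.

Since $\dot r\ge-L\delta$, we have $r\ge\rho/2$, and hence $d_s\ge\rho/4$, on $[t_*,t_*+D(\rho/4)]$. Thus $s\ge7/8$ on $[t_*+D(\rho/4),\bar t\,]$. There $d_a\ge1/4$, so after a further time $2D(1/8)$ both $a$ and $b$ are at least $7/8$, and they remain so until $\bar t$. In particular

$$t'\le t_*+D(\rho/4)+\tau\le\bar t-T .$$

*Step 4: the output rises quickly.* Before $b$ can increase, $a$ must rise from at most $1/8$ to $1/2$. So at some time in $[t_*,t']$ we have $d_a>0$ and $b\le1/8$. Then $2s>11/8$, and this remains true until $\bar t$.

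At $t'$ we have $b=1/2$ and $\dot b\ge0$, so $a\ge1/2$. While $b>1/8$, the probability $a$ is nondecreasing. While $a\ge1/2$, the probability $b$ is nondecreasing. Hence $a,b\ge1/2$ and $d_a\ge3/8$ throughout $[t',\bar t\,]$. Three successive intervals of length $D(1/8)$ bring $a$, $b$ and $w$ to at least $7/8$. Thus $w(t'+\tau)\ge7/8$.

*Step 5: the output has a single peak.* Let $t''$ be the first time after $\bar t$ at which $b=1/2$; it exists by Step 2. Before $b$ can decrease, $a$ must fall from at least $7/8$ to $1/2$. So at some time in $[\bar t,t'']$ we have $d_a<0$ and $b\ge7/8$. Then $2s<5/8$, and this remains true forever.

At $t''$ we have $a\le1/2$. While $b<7/8$, the probability $a$ is nonincreasing. While $a\le1/2$, the probability $b$ is nonincreasing. So $b\le1/2$ after $t''$.

Consequently $w$ is nondecreasing on $[t',t'']$ and nonincreasing afterward, where $t''\ge t'+T$. Together with Steps 2 and 4, this shows that $w$ is a pulse starting at $t'$.

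*Step 6: the module returns to rest.* From $t_0+\Theta_1$ on, $h$ is nonincreasing and lies in $[-h_0,-7h_0/8]$. Action 1 is then the unique best response, and playing it gives $\Lambda=h<-h_0/2$. So $\langle V,\pi\rangle\ge\mu'$, for some $\mu'>0$, on the compact set where $h$ is in this range and $\Lambda\ge-h_0/2$. Put $\Theta=\Theta_1+2/\mu'$. By (11), $\Lambda\le-h_0/2$ from $t_0+\Theta$ on, and the module is at rest.

In the primed case, take $t_*=t_0$. Since $\Lambda$ is nonincreasing, it stays at most $-h_0/2$, and (13) gives (14). The argument from (14) through Step 5 then applies unchanged. □
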